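# Localization of Optimal Strategies Beyond Concavity

Claude

*Autonomous unpublished manuscript*

Let the columns of a matrix game be interpolated by continuous functions of the row index, every mixture of which has at most $s$ humps. Concavity gives $s=1$, and a nonpositive derivative of order $2s$ suffices in general. We show that rounding the solutions of $s$ successive continuous games yields a set of rows carrying an exactly optimal strategy. The solutions can be chosen so that this set has at most $2s^2$ members. When the continuous games are accessed through a solver, $s-1$ of them do not suffice, even for polynomial payoffs. We also show that a finite many-person game whose best replies always form at most $s$ runs has an equilibrium in which each player uses at most $s$ consecutive pairs. The results are applied to a hidden-target model with armor.

## 1. INTRODUCTION

Let $A=[a(r,j)]$ be a matrix game in which Player 1, the maximizer, chooses a row $r\in I_m=\{0,\dots,m\}$. Let each column have a continuous interpolator $b(\cdot,j)$ on $[0,m]$. If these interpolators are concave, the continuous game with payoff $b$ has a pure optimal strategy $x$. Benjamin and Goldman [2, Theorem 2B] proved that $A$ then has an optimal strategy using only rows $\lfloor x\rfloor$ and $\lceil x\rceil$. Their appendix proposes, without pursuing them, two generalizations concerning Player 1: a weaker hypothesis than concavity, and a more general strategy set than $I_m$.

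For a first weakening, replace the sign condition on the second derivative by

$$\partial^{2s}b(x,j)/\partial x^{2s}\le 0. \tag{1}$$

By the derivative test of Karlin [12] and Glicksberg [8], the continuous game has an optimal strategy with at most $s$ atoms. One might try to round those atoms, but for $s\ge2$ this fails. The remedy is to delete the open unit intervals containing them and solve again. We prove that $s$ such games always suffice (Theorem 2R). The proof needs only a bound of $s$ on the number of humps of each mixture of columns, and its case $s=1$ contains the theorem of [2]. The number $s$ cannot be lowered, even under (1), by any deterministic procedure that learns about the payoffs only through solutions of such games and deletes a limited number of intervals (Theorem 3). If the columns have $k$th differences of one common sign, the interpolator can be dispensed with: reading $O(k^3\log m)$ rows is enough (Theorem 4).

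Later work in the direction of [2] has mainly concerned two-point strategies. Howard [9] treated the concave case geometrically, and Benjamin and Goldman [3] applied convexity methods to Le Her. Two-point solutions under convexity assumptions were obtained for matrix games by Radzik [17], for bimatrix games by Połowczuk [14], and for many-person games by Połowczuk, Więcek, and Radzik [15]; see the survey [18]. Theorem 2S extends the existence theorem for concave games in [15] from one consecutive pair to any number of pairs, under an assumption on the best-reply sets alone.

Several ideas come from elsewhere. Supports made of consecutive pairs are familiar, under higher-order convexity, from Prékopa's work on discrete moment problems [16]. The closest precedent known to us for the rounding argument is due to Infusino, Kuna, Lebowitz, and Speer [10]. They solve a moment problem on the nonnegative integers recursively, by trying the integer pair around each atom of a continuous solution; see [11] for the problem on all integers. The counting in Theorem 4 follows Clarkson [4]. The use of contractible sets of best replies goes back to Debreu [6].

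Section 2 contains the theorems, and Section 3 treats a nonconcave version of Shapley's hidden-target model. The appendix covers relaxation of both players and two kinds of more general strategy sets.

## 2. ANALYSIS

Let $A$ have $n$ columns and value $v$. Mixed strategies on $[0,m]$ are taken to have finite support, and $a$ and $b$ are extended to mixed strategies by expectation. A *cell* is an open interval $(u,u+1)$ with $u\in\{0,\dots,m-1\}$. A set of rows *carries* a strategy if it contains that strategy's support.

Fix an integer $s\ge1$ and a set $E\subseteq I_m$, possibly empty, of rows that will be retained in any case. A function $f$ on a set $T$, with $E\subseteq T\subseteq[0,m]$, has *at most $s$ humps relative to $E$* if $T$ contains no points $x_0<z_1<x_1<\dots<z_s<x_s$ such that

$$\min_i f(x_i)>\max\{f(z):z\in\{z_1,\dots,z_s\}\cup E\}. \tag{2}$$

We say that $b$ satisfies $H(s,E)$ if $b(\cdot,y)$ has this property on $[0,m]$ for every mixed strategy $y$ of Player 2. Thus $H(1,\emptyset)$ says that all mixtures of columns are quasiconcave. The following standard alternation argument gives a test that can be applied one column at a time.

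**LEMMA:** Let $\{0,m\}\subseteq T$. If all $k$th divided differences of $f$ on $T$ have the sign shown below, then $f$ has at most $s$ humps relative to the corresponding set $E$.

| $k$ | sign | $E$ |
|---|---|---|
| $2s$ | $\le0$ | $\emptyset$ |
| $2s+1$ | $\le0$ | $\{0\}$ |
| $2s+1$ | $\ge0$ | $\{m\}$ |
| $2s+2$ | $\ge0$ | $\{0,m\}$ |

**PROOF:** Suppose (2) holds, and take $c$ strictly between its two sides. No $x_i$ belongs to $E$. Adjoining $E$ to the $x_i$ and $z_i$ therefore gives $k+1$ points $t_0<\dots<t_k$ on which $f-c$ alternates strictly in sign. The divided difference on these points is

$$\sum_{i=0}^k\frac{f(t_i)-c}{\prod_{l\ne i}(t_i-t_l)},$$

and each term has the sign of $f(t_k)-c$. That sign is positive in the first two lines of the table and negative in the last two, a contradiction. ■

The sign conditions are preserved by mixing. On an interval they follow from the same condition on the $k$th derivative, so (1) implies $H(s,\emptyset)$. On a finite set they need only be checked on $k+1$ consecutive points, since every $k$th divided difference is a convex combination of the consecutive ones (see [5]).

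Our first result asks only that certain strategies guarantee $v$. They need not be optimal in any continuous game.

**THEOREM 1:** Assume $H(s,E)$. Let $\nu_1,\dots,\nu_s$ be mixed strategies on $[0,m]$ with $\min_j b(\nu_i,j)\ge v$ for each $i$, and suppose that no cell meets the supports of two of them. Then

$$R=E\cup\bigcup_{i=1}^s\{\lfloor x\rfloor,\lceil x\rceil:x\in\operatorname{supp}\nu_i\} \tag{3}$$

carries an optimal strategy for Player 1 in $A$.

**PROOF:** Let $v'$ be the value of the subgame with rows $R$ and all columns. We must show that $v'=v$, so suppose $v'<v$. Let $y$ be optimal for Player 2 in the subgame, and put $f=b(\cdot,y)$. Then $f\le v'$ on $R$.

Since $b(\nu_i,y)\ge v$, each $\nu_i$ has an atom $\xi_i$ with $f(\xi_i)\ge v$. Integer atoms belong to $R$, so $\xi_i$ lies in a cell, both ends of which belong to $R$. These $s$ cells are distinct. Since $A$ has value $v$, there is also a row $\xi_0$ with $f(\xi_0)\ge v$.

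None of $\xi_0,\dots,\xi_s$ belongs to $R$. Of any two of them, one lies in one of the $s$ cells and the other lies outside that cell. An end of the cell then separates them strictly. Thus we have $s+1$ points where $f\ge v$, separated by points of $R$. As $E\subseteq R$, this is an instance of (2), contrary to $H(s,E)$. ■

To produce such strategies, let $X$ be $[0,m]$ with some cells deleted. Let $G(X)$ be the game with payoff $b$ in which Player 1 is confined to $X$. He has a finitely supported optimal strategy, by compactness and Carathéodory's theorem. The value of $G(X)$ is at least $v$, because $X\supseteq I_m$.

We state the rounding theorem together with the support theorem used in its proof. A *pair* is a set $\{r,r+1\}$. A *run* of a subset of a finite ordered set is a maximal block of consecutive elements belonging to that subset.

**THEOREM 2R:** Assume $H(s,E)$, and put $X_1=[0,m]$. For $i=1,\dots,s$, let $\nu_i$ be any optimal strategy for Player 1 in $G(X_i)$. Obtain $X_{i+1}$ from $X_i$ by deleting the cells that meet $\operatorname{supp}\nu_i$.

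(a) The set $R$ in (3) carries an optimal strategy for Player 1 in $A$.

(b) The strategies can be chosen so that $|R|\le2s^2+|E|$ and $\nu_1$ has at most $s$ atoms outside $E$.

**THEOREM 2S:** In a finite game with any number of players, let Player $i$ have pure strategies $I_{m_i}$. Let $E_i\subseteq I_{m_i}$ and integers $s_i\ge1$ be given. Suppose that, against every profile of mixed strategies of the others, the pure best replies of Player $i$ either include a member of $E_i$ or form at most $s_i$ runs. Then there is a Nash equilibrium in which, for every $i$, the support of Player $i$ is covered by $E_i$ and at most $s_i$ pairs.

The hypotheses are linked by the following observation. If a function on a finite ordered set has at most $s$ humps relative to $E$, then its maximizers either meet $E$ or form at most $s$ runs. Otherwise, points chosen from $s+1$ runs and from the spaces between them would satisfy (2).

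**PROOF (of Theorem 2R):** Each $\nu_i$ guarantees $v$, and a cell that it uses is unavailable to later strategies. Theorem 1 gives (a).

For (b), fix $X=X_i$. For each positive integer $p$, consider the matrix game with payoff $b$ and ordered row set $T_p=X\cap p^{-1}\mathbf Z$. Apply Theorem 2S, taking $E_1=E$ and letting $E_2$ contain all columns. We obtain an optimal strategy carried by $E$ and $s$ pairs of neighboring points of $T_p$. Neighboring points either are $1/p$ apart or are the two ends of a deleted cell.

Let $p\to\infty$ along a subsequence on which each pair keeps the same one of these two types, and all points and weights converge. Every point of $X$ is within $1/p$ of $T_p$. By uniform continuity the values converge to the value of $G(X)$, so the limiting strategy is optimal there.

Each limiting pair is a single point or the two ends of a deleted cell, and so contributes at most two rows to (3). Hence each $\nu_i$ contributes at most $2s$ rows outside $E$. For $i=1$ no cell has been deleted, and every limiting pair is a single point. ■

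Taking $s=1$, $E=\emptyset$, and $\nu_1$ pure recovers Theorem 2B of [2]. A single continuous game in fact suffices more widely.

**COROLLARY:** Suppose one of the following holds, and define $E$ accordingly:

- every mixture of the functions $b(\cdot,j)$ is quasiconcave ($E=\emptyset$);
- their third derivatives are all nonpositive ($E=\{0\}$) or all nonnegative ($E=\{m\}$);
- their fourth derivatives are all nonnegative ($E=\{0,m\}$).

Then $G([0,m])$ has an optimal strategy carried by $E\cup\{x\}$ for some $x$. For every such $x$, the rows $E\cup\{\lfloor x\rfloor,\lceil x\rceil\}$ carry an optimal strategy in $A$.

When the fourth derivatives are nonpositive, Theorem 2R calls for two games. We next show that such repetition is necessary, even if many more cells may be deleted and many more rows retained.

An *$N$-procedure* is a deterministic rule that knows the dimensions of the game and learns about the payoffs only through calls to a solver. Each call specifies, in the light of earlier answers, a set $X$ with at most $N$ cells deleted. The solver returns some saddle point $(\nu,y)$ of $G(X)$, together with the entire function $b(\cdot,y)$. At the end the procedure names at most $N$ rows.

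**THEOREM 3:** Let $s\ge2$, $N\ge1$, and $m\ge2(N+s)$. For every $N$-procedure making at most $s-1$ calls, there are a game and correct solver answers for which the named rows carry no optimal strategy. The game has $s$ columns, each a polynomial of degree at most $2s$ satisfying (1). Every strategy $\nu$ returned has at most two atoms.

**PROOF:** Let $u_1,\dots,u_s$ be distinct odd integers in $[1,m-1]$, to be chosen later. Put

$$w_l=u_l+\tfrac12,\qquad q_l(x)=(x-u_l)(x-u_l-1),\qquad L=4sm^{2s},$$

$$P_j(x)=(x-w_j)^2\prod_{l<j}q_l(x)\quad(j<s),\qquad P_s(x)=\big((x-u_s)^2-1\big)\prod_{l<s}q_l(x).$$

The columns are

$$b(x,j)=s-j-L^{2j-3}P_j(x)\qquad(1\le j\le s). \tag{4}$$

They satisfy (1), and $|P_j|\le m^{2s}<L$ on $[0,m]$.

First, every optimal strategy in $A$ uses row $u_s$. Row $u_1$ has positive payoff in columns $j<s$ and zero payoff in column $s$. Row $u_s$ is the only row with positive payoff in column $s$. Giving $u_s$ a small weight and $u_1$ the remainder shows that $v>0$, while a strategy avoiding $u_s$ guarantees at most zero.

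Next let $t<s$. Suppose the cells containing $w_1,\dots,w_{t-1}$ have been deleted from $X$, but $w_t\in X$. Writing $\delta_x$ for the pure strategy $x$, we claim that column $t$ and

$$\nu^{(t)}=(1-L^{2-2t})\delta_{u_1}+L^{2-2t}\delta_{w_t}$$

form a saddle point of $G(X)$ with value $s-t$.

Since $P_t\ge0$ on $X$, column $t$ holds Player 1 to $s-t$. Since $P_t$ vanishes on the support of $\nu^{(t)}$, we have $b(\nu^{(t)},t)=s-t$. For $j\ge2$ we have $P_j(u_1)=0$, and therefore

$$b(\nu^{(t)},j)=s-j-L^{2(j-t)-1}P_j(w_t). \tag{5}$$

Three cases remain.

- If $j>t$, then $P_j(w_t)$ contains the factor $q_t(w_t)=-1/4$, and each of its other quadratic factors exceeds $1$. So (5) is at least $L/4>s-t$.
- If $2\le j<t$, then (5) is at least $s-j-1\ge s-t$.
- If $j=1<t$, then (4) gives $b(x,1)\ge s-2\ge s-t$ for every $x$.

This proves the claim. Both this saddle point and the function $b(\cdot,t)$ are independent of $u_{t+1},\dots,u_s$.

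Now answer the calls while keeping a list $u_1,\dots,u_p$, initially empty. If the specified $X$ contains some $w_t$ with $t\le p$, use the least such $t$. Otherwise append a new odd integer $u_{p+1}$ with $w_{p+1}\in X$, and use $t=p+1$. This is possible because $[1,m-1]$ contains at least $N+s$ odd integers. In either case return $\nu^{(t)}$, column $t$, and $b(\cdot,t)$.

After at most $s-1$ calls, $u_s$ is still unchosen. Complete the list with $u_s$ outside the named rows, which the same count permits. All answers are correct for the resulting game (4), and every optimal strategy uses a row that was not named. ■

With $N=2s^2$ and a solver returning strategies as in the proof of Theorem 2R(b), the procedure of that theorem is an $N$-procedure making $s$ calls. Thus, for payoffs satisfying (1) and $m\ge4s^2+2s$, the number $s$ is exact in this model.

When no convenient interpolator is available, the counting of humps can be applied to the matrix itself. The next bound concerns the number of rows inspected, and does not depend on $n$ or on the sizes of the entries.

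**THEOREM 4:** Let $k,m\ge2$. Suppose the $k$th differences in $r$ of the columns of $A$ are all nonpositive, or all nonnegative. Then an optimal strategy for Player 1 can be found deterministically after reading at most $2+\frac12k^3\lceil\log_2m\rceil$ rows.

**PROOF:** Take $s$ and $E$ from the Lemma, so that $2s\le k$. Let $S$ be the set of rows read, initially $\{0,m\}$. A *gap* is the open interval between successive members of $S$.

In each round, solve the subgame on rows $S$. Let $c$ be its value, $y$ an optimal strategy for Player 2, and $f=a(\cdot,y)$. Call a gap *suspect* if the restriction of $f$ to $S$ can be extended to one integer in the gap, with a value exceeding $c$, so that all $k$th divided differences have the prescribed sign. This can be decided from the rows already read. For each suspect gap $(p,q)$, read row $\lfloor(p+q)/2\rfloor$.

There are at most $sk$ suspect gaps. Otherwise, taking every $k$th one gives $s+1$ suspect gaps with at least $k$ points of $S$ between any two. Make the corresponding $s+1$ extensions simultaneously. Any $k+1$ consecutive points of the enlarged set include at most one new point, so the sign condition still holds. But the new values exceed $c$, while $f\le c$ on $S\supseteq E$. This contradicts the Lemma.

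By the Lemma and Theorem 2S, $A$ has an optimal strategy $\mu$ using at most $2s$ rows outside $E$. Fix it. In a round with $c<v$, we have $a(\mu,y)>c$, so one of these rows $r$ has $f(r)>c$. That row is unread and its gap is suspect. The round either reads $r$ or reduces the length of its gap from $\ell$ to at most $\lceil\ell/2\rceil$. After $\lceil\log_2m\rceil$ such rounds for the same $r$, that row has been read.

The subgame value never decreases, and it equals $v$ once $S$ carries $\mu$. It therefore equals $v$ after $2s\lceil\log_2m\rceil$ rounds, and an optimal strategy of the final subgame is optimal in $A$. At most $2+2s^2k\lceil\log_2m\rceil$ rows have been read. ■

It remains to prove the support theorem. We use the fixed-point theorem of Eilenberg and Montgomery [7], in a form found in [6]: a correspondence from a compact convex polytope to itself, with closed graph and nonempty contractible values, has a fixed point. The deformation below is a strong collapse in the sense of [1].

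**PROOF (of Theorem 2S):** Call a mixed strategy of Player $i$ *admissible* if its support is covered by $E_i$ and at most $s_i$ pairs. For a nonempty set $D$ of his pure strategies, let $K_i(D)$ consist of the admissible strategies carried by $D$. This set is nonempty. We claim that it is contractible whenever $D$ meets $E_i$ or has at most $s_i$ runs.

If $e\in D\cap E_i$, then $K_i(D)$ is star-shaped about $\delta_e$. Suppose instead that $D$ misses $E_i$ and has at most $s_i$ runs, and argue by induction on $|D|$. If all runs are singletons, then $K_i(D)$ is the full simplex on $D$.

Otherwise let $r$ be the left end of a run of length at least two. Since $r-1\notin D$, a pair covering $r$ can always be taken to be $\{r,r+1\}$. Moving a fraction $\theta\in[0,1]$ of the weight at $r$ to $r+1$ therefore preserves admissibility. This is a deformation retraction of $K_i(D)$ onto $K_i(D\setminus\{r\})$. The number of runs is unchanged, so the claim follows.

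For a mixed profile $\sigma$, let $D_i(\sigma)$ be the set of pure best replies of Player $i$, and put

$$\Phi(\sigma)=\prod_iK_i(D_i(\sigma)).$$

By the claim, $\Phi$ has nonempty contractible values. Its graph is closed, because the best-reply relation is closed and the admissible strategies form a finite union of faces of a simplex. A fixed point of $\Phi$ is an equilibrium in admissible strategies. ■

## 3. EXAMPLE: THE HIDDEN TARGET WITH ARMOR

In Shapley's model [19], treated in [2], Player 2 places a bomb in one of two aircraft $A_1,A_2$, and Player 1 makes $m$ successive attacks. An attack on $A_2$ hits with probability $\beta$. An attack on $A_1$ hits with probability $\gamma$ while $A_2$ survives and with probability $\beta$ afterward, where $0<\gamma<\beta<1$. The payoff is the probability of destroying the carrier.

Suppose now that Player 2 also secretly distributes armor. He chooses positive integers $h_1,h_2$ with a fixed sum $h$, and $A_i$ is destroyed only by its $h_i$th hit. The original model is the case $h=2$. We take Player 1's pure strategies to be the switching plans $r\in I_m$: the first $r$ attacks go to $A_2$ and the rest to $A_1$, except that an attack whose target is already destroyed goes to the other aircraft. Other plans are excluded by assumption.

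Concavity is lost in general. If $h_2=2$ and $A_2$ is the carrier, the payoffs at $r=0,1,2$ tend to $0,0,\beta^2$ as $\gamma\to0$.

Put $p=1-\gamma$, $q=1-\beta$, and $\rho=q/p<1$. We show that each of the $2(h-1)$ columns has an interpolator in the linear space

$$V=\{P(x)+\rho^xQ(x):P,Q\text{ polynomials},\ \deg P\le h-1,\ \deg Q\le h-2\}.$$

Let $i$ count the hits in the first $r$ attacks and $l$ the later hits. The survival probability of $A_1$ is

$$\sum_{i\ge h_2,\ i+l<h}\binom ri\binom{m-r}l\beta^{i+l}q^{m-i-l}
+\sum_{i<h_2,\ l<h_1}\binom ri\binom{m-r}l\beta^i\gamma^lq^{r-i}p^{m-r-l}.$$

With the binomial coefficients read as polynomials in $r$, this belongs to $V$. The survival probability of $A_2$ is

$$\sum_{i<h_2}\binom ri\beta^iq^{r-i}W_i(m-r). \tag{6}$$

Here $W_i(N)$ is the probability that $N$ attacks fail to produce $h_1$ hits at rate $\gamma$ followed by $h_2-i$ hits at rate $\beta$. It is a row sum of the $N$th power of a triangular matrix whose diagonal has $h_1$ entries $p$ and $h_2-i$ entries $q$. Hence, for all integers $N\ge0$,

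$$W_i(N)=p^NU_i(N)+q^NZ_i(N),$$

where $U_i$ and $Z_i$ are polynomials of degrees less than $h_1$ and $h_2-i$, respectively. So (6) also belongs to $V$.

A nonzero member of $V$ has at most $2h-2$ real zeros. This is clear if $Q=0$. Otherwise its $h$th derivative is $\rho^x$ times a nonzero polynomial of degree at most $h-2$, and Rolle's theorem applies.

If some $f\in V$ satisfied (2) with $s=h-1$ and $E=\{0\}$, then $f-c$ would alternate strictly on $2h$ points for a suitable constant $c$. It would thus have $2h-1$ zeros, which is impossible. So $H(h-1,\{0\})$ holds.

By Theorem 2R, $h-1$ continuous games locate an optimal strategy among at most $2(h-1)^2+1$ plans, whatever the number of attacks. By Theorem 2S, some optimal strategy uses only plan $0$ and at most $h-1$ pairs of consecutive plans.

## APPENDIX: FURTHER GENERALIZATIONS

*Both players.* Index the columns by $I_n$, and let $b$ be a continuous interpolator on $[0,m]\times[0,n]$. Suppose that, for all mixed strategies $\nu,\eta$ on these intervals, $b(\cdot,\eta)$ has at most $s$ humps relative to $E$, and $-b(\nu,\cdot)$ has at most $t$ humps relative to $F\subseteq I_n$. Solve $s+t$ successive games, each time deleting the cells used by each player from that player's set. Finitely supported saddle points $(\nu_i,\eta_i)$ exist, by the grid argument of Theorem 2R applied to both players. Then the rounded supports, together with $E$ and $F$, carry optimal strategies for both players in $A$.

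By symmetry it is enough to treat Player 1. If at least $s$ of the games have value at least $v$, Theorem 1 applies. Otherwise at least $t+1$ have value below $v$. Let $\mu$ be optimal for Player 1 in $A$. In each of those games $b(\mu,\eta_i)<v$, so $\eta_i$ has an atom where $b(\mu,\cdot)<v$. But $b(\mu,\cdot)\ge v$ at all integers. The atoms therefore lie in distinct cells, and $-b(\mu,\cdot)$ has more than $t$ humps relative to $F$, a contradiction.

For concave-convex payoffs this calls for two games, and one is not enough. For an integer $D\in[2,n]$, take

$$b(x,w)=w^2+2D(3x-1)w-2D^2(3x-1)^2.$$

The continuous saddle point is $(1/3,0)$ for every $D$. In the matrix, $(0,D)$ is a saddle point, and column $D$ is Player 2's only optimal strategy.

*Several coordinates.* Let Player 1 choose $r\in I_m^d$ and receive $\sum_l b_l(r_l,j)$, where each $b_l$ is continuous and satisfies $H(s_l,E_l)$. Solve $s_1+\dots+s_d$ successive games on product sets, deleting in each coordinate the cells used by the corresponding marginal. Let $R_l$ consist of $E_l$ and the rounded supports of the $l$th marginals. Then $R_1\times\dots\times R_d$ carries an optimal strategy.

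Otherwise, let $y$ be optimal in the subgame on this product, and put $c_l=\max_{R_l}b_l(\cdot,y)$, so that $\sum_lc_l<v$. Each computed strategy has, in some coordinate $l$, a marginal atom where $b_l(\cdot,y)>c_l$. So does an optimal strategy of the original game. Some coordinate $l$ receives $s_l+1$ of these points. They are separated by points of $R_l$ as in the proof of Theorem 1, contrary to $H(s_l,E_l)$.

*Graphs.* Let each player's pure strategies be the vertices of a finite graph. A graph is *dismantlable* [13] if it can be reduced to one vertex by repeatedly deleting a vertex $r$ whose closed neighborhood is contained in that of another vertex $r'$. Examples are trees, and boxes in $\mathbf Z^d$ with points adjacent at sup-distance one. Theorem 2S remains true with cliques in place of pairs, if each best-reply set either meets $E_i$ or induces at most $s_i$ components, all dismantlable. Indeed, within the current set $D$, a clique containing $r$ remains a clique when $r'$ is added. Moving weight from $r$ to $r'$ thus gives the deformation retraction required in the proof, and the rest is unchanged.

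## REFERENCES

[1] Barmak, J.A., and Minian, E.G., "Strong Homotopy Types, Nerves and Collapses," *Discrete and Computational Geometry*, **47**, 301–328 (2012).

[2] Benjamin, A.T., and Goldman, A.J., "Localization of Optimal Strategies in Certain Games," *Naval Research Logistics*, **41**, 669–676 (1994).

[3] Benjamin, A.T., and Goldman, A.J., "Analysis of the N-Card Version of the Game Le Her," *Journal of Optimization Theory and Applications*, **114**, 695–704 (2002).

[4] Clarkson, K.L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, **42**, 488–499 (1995).

[5] de Boor, C., "Divided Differences," *Surveys in Approximation Theory*, **1**, 46–69 (2005).

[6] Debreu, G., "A Social Equilibrium Existence Theorem," *Proceedings of the National Academy of Sciences*, **38**, 886–893 (1952).

[7] Eilenberg, S., and Montgomery, D., "Fixed Point Theorems for Multi-Valued Transformations," *American Journal of Mathematics*, **68**, 214–222 (1946).

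[8] Glicksberg, I., "A Derivative Test for Finite Solutions of Games," *Proceedings of the American Mathematical Society*, **4**, 895–897 (1953).

[9] Howard, J.V., "A Geometrical Method of Solving Certain Games," *Naval Research Logistics*, **41** (1994).

[10] Infusino, M., Kuna, T., Lebowitz, J.L., and Speer, E.R., "The Truncated Moment Problem on $\mathbb N_0$," arXiv:1504.02989 (2015).

[11] Infusino, M., and Onnis, L., "The Truncated $\mathbb Z$-Moment Problem," arXiv:2611.34748 (2026).

[12] Karlin, S., "On a Class of Games," in *Contributions to the Theory of Games*, Vol. 2, Princeton University Press, Princeton, NJ, 1953, pp. 159–171.

[13] Nowakowski, R., and Winkler, P., "Vertex-to-Vertex Pursuit in a Graph," *Discrete Mathematics*, **43**, 235–239 (1983).

[14] Połowczuk, W., "On Two-Point Nash Equilibria in Bimatrix Games with Convexity Properties," *Applicationes Mathematicae*, **33**, 71–84 (2006).

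[15] Połowczuk, W., Więcek, P., and Radzik, T., "On the Existence of Almost-Pure-Strategy Nash Equilibria in n-Person Finite Games," *Mathematical Methods of Operations Research*, **65**, 141–152 (2007).

[16] Prékopa, A., "The Discrete Moment Problem and Linear Programming," *Discrete Applied Mathematics*, **27**, 235–254 (1990).

[17] Radzik, T., "Characterization of Optimal Strategies in Matrix Games with Convexity Properties," *International Journal of Game Theory*, **29**, 211–227 (2000).

[18] Radzik, T., and Więcek, P., "Simple Equilibria in Finite Games with Convexity Properties," *Applicationes Mathematicae*, **42**, 83–109 (2015).

[19] Shapley, L.S., "A Hidden-Target Model," RAND Corporation Report No. RM-101, 1949.
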